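# The Price of Stability of Dynamic Network Slice Selection Lies Between 1.866 and 1.867

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jošilo and Dán assign computational tasks to access points and network slices by best responses, and show that the resulting equilibrium costs at most 2.62 times the optimum. We ask how far this ratio can be lowered by selecting a better pure equilibrium under their optimal resource allocation policies. For every δ > 0 we construct an instance, with many access points and slices, in which every pure equilibrium costs at least 1 + √3/2 − δ times the optimum, where 1 + √3/2 = 1.8660…. Conversely, in every instance a global minimizer of the potential costs at most 1.867 times the optimum. If the benchmark is the best assignment that offloads all tasks, the worst-case ratio of the best pure equilibrium is exactly 1 + √3/2.

## I. Introduction

In an edge computing system with network slicing, an offloaded task competes for radio resources at an access point and for computing resources in a slice. Jošilo and Dán [1] formulated the minimization of the total completion time as the *Joint Slice Selection and Edge Resource Management* (JSS-ERM) problem. They derived the optimal resource allocation policies and showed that these turn the offloading decisions into a congestion game with resource-dependent weights. Their COS algorithm applies best responses until no device wants to move, and its approximation ratio is at most (3 + √5)/2 ≈ 2.62.

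This guarantee holds for every equilibrium, but an orchestrator is free to choose the initial decisions and the order of the updates. The limit of what such choices can achieve is the *price of stability* [2], the cost of the best equilibrium relative to the optimum. For affine congestion games with weights, the best published bounds we know of are 1 + 1/√3 ≈ 1.577 [4] and 2 [3]. The lower bound uses strategies with many resources, so it does not apply to devices that use one access point and one slice.

We determine the price of stability of the slice selection game to within 0.001, through two contributions. First, we prove a lower bound of 1 + √3/2. It applies to every algorithm that returns a pure equilibrium, whatever its running time. Second, we lower the upper bound for this game from 2 to 1.867, and to exactly 1 + √3/2 against assignments that offload every task.

Section II recalls the model and Section III states the results. Sections IV and V prove the lower and the upper bound. Section VI reviews related work and Section VII concludes.

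## II. System Model

We use the model of [1], with a set $\mathcal N$ of wireless devices (WDs), a set $\mathcal A$ of access points (APs), a set $\mathcal C$ of edge clouds (ECs) and a set $\mathcal S$ of slices. WD $i$ either computes locally, at cost $T_i=L_i/F_i^l$, or offloads. An offloading WD uses one AP $a$ and one computing resource $(c,s)\in\mathcal C\times\mathcal S$.

### A. Communication and Computing Resources

The weights of WD $i$ and the multipliers of the resources are
$$q_{i,a}=\sqrt{D_i/R_{i,a}},\quad m_a=1,\qquad q_{i,(c,s)}=\sqrt{L_i/h_{i,s}},\quad m_{(c,s)}=1/F_c^s .$$
Here $D_i$ is the input size, $L_i$ the task complexity, $R_{i,a}$ the transmission rate and $h_{i,s}$ the fit of the task to the slice. The computing capabilities are $F_i^l$ and $F_c^s$. For a decision vector $\mathbf d$, let $O_r(\mathbf d)$ be the set of users of resource $r$. The *load* of $r$ is $q_r(\mathbf d)=\sum_{i\in O_r(\mathbf d)}q_{i,r}$.

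### B. Cost Model

Throughout, resources are shared by the optimal inter-slice and intra-slice policies. By [1, eqs. (39)–(40)], an offloading WD then pays $m_rq_{i,r}q_r(\mathbf d)$ on each of its two resources, and the system cost is
$$C(\mathbf d)=\sum_r m_rq_r(\mathbf d)^2+\sum_{i\text{ local}}T_i .$$
The game has the exact potential [1], [6]
$$\Psi(\mathbf d)=\frac12\sum_r m_r\Big(q_r(\mathbf d)^2+\sum_{i\in O_r(\mathbf d)}q_{i,r}^2\Big)+\sum_{i\text{ local}}T_i .$$

## III. Problem Formulation

An *equilibrium* is a decision vector in which no WD can lower its cost by changing its own decision. Every output of COS is an equilibrium, and so is every minimizer of $\Psi$. We study
$$\mathrm{PoS}=\sup_{\text{instances}}\ \frac{\min\{C(\mathbf d):\mathbf d\text{ is an equilibrium}\}}{\min_{\mathbf d}C(\mathbf d)} .$$
Let $\xi=(1+\sqrt3)/2$ and $\rho^*=\xi^2=\xi+\frac12=1+\sqrt3/2$.

**Theorem 1.** *For every $\delta>0$ there are an instance with one EC and a decision vector $\mathbf d^\circ$ in which all WDs offload, such that every equilibrium $\mathbf d$ satisfies $C(\mathbf d)\ge(\rho^*-\delta)C(\mathbf d^\circ)$.*

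*Proof.* See Section IV. ∎

**Theorem 2.** *Let $\mathbf d$ be a global minimizer of $\Psi$ and let $\hat{\mathbf d}$ be any decision vector. Then $C(\mathbf d)\le1.867\,C(\hat{\mathbf d})$. If every WD that offloads in $\mathbf d$ also offloads in $\hat{\mathbf d}$, then $C(\mathbf d)\le\rho^*C(\hat{\mathbf d})$.*

*Proof.* See Section V. ∎

**Corollary 1.** *We have $\rho^*\le\mathrm{PoS}\le1.867$. If the minimum in the denominator is restricted to vectors in which all WDs offload, the supremum equals $\rho^*$.*

## IV. Instances in Which Every Equilibrium Is Expensive

With one EC, a computing resource is simply a slice. Setting $D_i=L_i=1$ shows that all positive weights, slice multipliers and local costs can be realized. We use two conventions.

- We list the resources that a WD may use, and write $T_i=\infty$ if it must offload. To enforce this, give unlisted resources weight $H$ and replace $\infty$ by $H^2$. A forbidden decision then costs $\Omega(H^2)$ and a permitted one $O(H)$. For large $H$, no equilibrium contains a forbidden decision.
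- If no AP or no slice is listed for a WD, it has a private one with weight $\eta$. This adds $\eta^2$ to its offloading cost. We add the same amount to $T_i$ and omit it from comparisons.

The parameters are chosen in the following order: integers $K\ge2$ and $M\ge6$, a small $\eta>0$, a large integer $n$, and a sufficiently small $\varepsilon>0$. Let
$$X=\lceil\xi M\rceil,\qquad J=\tfrac12(M-3)(M-4),\qquad \Theta=(M-\tfrac12)(X-\tfrac12)+J-1,$$
and $m_\ell=((X+2)/\Theta)^{\ell-1}$, which decreases in $\ell$. We require $\eta\le1/100$ and $7\eta^2<m_K/10$.

### A. The Trees

For $\ell=1,\dots,K$ there are $nX^{\ell-1}$ *main slices* of *depth* $\ell$, with multiplier $m_\ell$. All other resources have multiplier 1.

Each main slice of depth $\ell$ has its own $X$ *visitors*, which may use it with weight 1. Of these, $M$ are *weak*, with $T_i=m_\ell(X+\frac14)$. The others are *strong*, with $T_i=m_\ell(X+\frac54)$.

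For $\ell<K$, each of these visitors is also the *owner* of a distinct main slice of depth $\ell+1$. It may use that slice with weight $M-\frac12$, and is then *at home*. The main slices thus form $n$ trees. Each visitor has a separate AP, its *handle*, on which its weight is $\eta$.

If all owners are at home, a typical main slice has load about $M$. We will force load $X$. The obstacle is a slice that holds its owner and its strong visitors, since none of them need want to leave.

The controllers below remove this obstacle. Informally, they lock out the weak visitors and then congest the owner's handle, at a cost of about $m_\ell M^2/2$. They recover this amount by refilling the vacated slice one unit at a time. Their expensive WDs are shared by all $n$ trees.

### B. The Controllers

There is one controller for each depth $\ell\in\{2,\dots,K\}$. Fix $\ell$ and write $m=m_\ell$. For a main slice $k$ of depth $\ell$, let $a_0$ be the handle of its owner and $a_1,\dots,a_M$ the handles of its weak visitors. Let $s_k$ be a new slice.

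**Chain.** Let $P=M-4$ and $J_0=0$. For $j=1,\dots,P$ define
$$J_{2j-1}=J_{2j-2}+M-j-2,\qquad J_{2j}=J_{2j-1}-1,$$
so that $J_{2P}=J$. The controller has WDs $v_1,\dots,v_{2P}$. WD $v_t$ uses a new resource $r_t$ with weight $Z$.

- For odd $t$, $r_t$ is an AP. WD $v_t$ is a *filler*: it may use any main slice of depth $\ell$ with weight 1. Its local cost is $Z^2+m(J_{t-1}+X-1)$.
- For even $t$, $r_t$ is a slice, and $v_t$ has local cost $Z^2+m(J_{t-1}-\frac14)$.
- For $1\le t<2P$, *relay* $t$ uses $r_t$ and $r_{t+1}$ with weights $m(J_t+\frac12)/Z$ and $mJ_t/Z$. Its local cost is $m(J_t+\frac14)$.

The ejector, defined below, has weight $mJ/Z$ on $r_{2P}$. We take $Z$ so large that, when all $v_t$ are local, no relay or ejector can pay as much as $m/4$ on the resources $r_t$. In particular, $\kappa:=m^2J(J+J_{2P-1})/Z^2<m/4$.

**Sensor.** One WD with local cost $1+\nu$, where $\nu=m_K/(10K)$, has weight 1 on a new AP $g$. It may use any main slice of depth $\ell'\ge\ell$, with weight $\nu/(m_{\ell'}\theta)$. Here $\theta=X-\frac34$ if $\ell'=\ell$, and $\theta=X-\frac14$ otherwise. All sensors together add less than $1/10$ to the load of any main slice.

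**Signals.** For each $k$ and each $j=0,\dots,M$, a WD with $T_i=\infty$ may use $g$ with weight $\varepsilon^{3/4}$, or use $a_j$. Its weight on $a_j$ is $3\varepsilon$ for $j=0$ and $\varepsilon$ otherwise. One more WD for each $k$ uses $g$ with weight $\varepsilon^{3/4}$ and $s_k$ with weight $20\varepsilon$. Its local cost is $\varepsilon^{3/4}/2$.

**Stages.** Slice $k$ has the following $M+4$ stages, in the order listed. A starred WD exists once per depth and may use the listed resource of any main slice of that depth. The other WDs exist once for each $k$. The slice $s^\star$ is common to all depths. Weights are in parentheses.

| Stage | AP | Slice | Local cost | Active for $k$ if |
|---|---|---|---|---|
| lock 1\* | $a_1\ (W_1)$ | $s^\star\ (Q)$ | $Q^2+W_1(W_1+5\eta+\varepsilon/2)$ | on $a_1$ |
| lock $j$, $2\le j\le M$ | $a_{j-1}\ (\eta)$ or $a_j\ (W_j)$ | private | $\infty$ | on $a_j$ |
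| key | $a_M\ (\eta)$ | $s_k\ (2\eta)$ | $\eta(W_M+11\eta+10\varepsilon)$ | local |
| selector\* | $g\ (40\varepsilon U)$ | $s_k\ (U)$ | $U(U+\eta+30\varepsilon)$ | on $s_k$ |
| gate | $a_0\ (3\eta)$ | $s_k\ (\eta)$ | $\eta(U+19\eta+15\varepsilon)$ | local |
| ejector\* | $a_0\ (V)$ | $r_{2P}\ (mJ/Z)$ | $V(V+3\eta+2\varepsilon)+\kappa$ | on $a_0$ |

We set $V=m(J-1)/\eta$. The remaining weights are chosen for $\ell=2,\dots,K$ in turn. Let $G\ge1$ be an upper bound on the values $V$ of all depths, on $T_i/\eta$ for all visitors, and on the lock weights of smaller depths for all $\varepsilon\le\eta$. Put $U=10G$ and $W_M=100G$, and define $W_{M-1}\le\dots\le W_1$ by
$$\eta(W_{j-1}+5\eta)=W_j(W_j+5\eta+\varepsilon/2).\tag{1}$$
Let $Q$ be twice the largest $W_1$ over all depths and all $\varepsilon\le\eta$. All these weights are bounded independently of $n$.

**Ballast.** Suppose that no stage is active and all visitors offload. Apart from signals, a handle then carries its visitor ($\eta$), at most one gate ($3\eta$), and at most one lock or key ($\eta$). To each handle we add a WD with $T_i=\infty$ whose weight, at least $\eta$, brings this total to exactly $6\eta$.

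### C. Equilibrium Analysis

Fix an equilibrium. Let $\lambda_k$ be the load of main slice $k$ without the sensors. It is a multiple of $\frac12$. Call depth $\ell\ge2$ *alarmed* if some main slice of depth $\ell$ has $\lambda_k\le X-1$, or some deeper one has $\lambda_k\le X-\frac12$. Otherwise call it *quiet*.

**Lemma 1.** *The sensor of depth $\ell$ offloads if and only if $\ell$ is alarmed. If $\ell$ is alarmed, its signals add $3\varepsilon$ to every $a_0$, add $\varepsilon$ to every $a_1,\dots,a_M$, and add nothing to $s_k$. If $\ell$ is quiet, they add $20\varepsilon$ to every $s_k$ and nothing to the handles.*

*Proof.* All asymptotics are for $\varepsilon\to0$. On $g$ the sensor pays between 1 and $1+o(1)$. On a main slice it pays $\nu/\theta$ times the load. If $\ell$ is alarmed, some permitted slice has load at most $\theta-\frac14+\frac1{10}$, counting all sensors, so the sensor offloads. Otherwise every permitted slice has load at least $\theta+\frac14$, so it is local.

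On $g$, a signal pays at least $\varepsilon^{3/4}$ if the sensor offloads and $O(\varepsilon^{3/2})$ otherwise. On a handle it pays between $\eta\varepsilon$ and $O(\varepsilon)$, and on $s_k$ it pays $O(\varepsilon)$. The claim follows. ∎

In particular, the signals add at most $4\varepsilon$ to any handle.

**Lemma 2.** *The chain of depth $\ell$ has the following properties.*

*(i) If $\ell$ is quiet, then all $v_t$ are local.*

*(ii) If the owner and all weak visitors of some slice of depth $\ell$ are local, then $v_{2P}$ offloads.*

*(iii) Using $r_{2P}$ costs the ejector exactly $\kappa$ if $v_{2P}$ is local, and at least $mJ>\kappa$ otherwise.*

*Proof.* Offloading costs relay $t$ at least $m(J_t+\frac12)$ if $v_t$ offloads, and less than $m(J_t+\frac14)$ otherwise. Hence relay $t$ offloads exactly when $v_t$ is local.

(i) Suppose that $v_t$ is the first offloading WD of the chain. It pays at least $Z^2+mJ_{t-1}$ on $r_t$. If $t$ is odd, it also pays at least $m(X-\frac12)$ on its slice. In both cases it would rather be local.

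(ii) Suppose that $v_{2P}$ is local. Let $t$ be the smallest index such that $v_t,\dots,v_{2P}$ are all local. Relay $t-1$, if it exists, is local, so $v_t$ would pay at most $Z^2+m(J_t+\frac12)$ on $r_t$. For even $t$ this equals $Z^2+m(J_{t-1}-\frac12)$, which is below its local cost. For $t=2j-1$, at most $j-1$ fillers offload. Using the given slice, $v_t$ would pay in total at most
$$Z^2+m\big(J_t+\tfrac12+X-M+j+\tfrac1{10}\big)=Z^2+m(J_{t-1}+X-1.4).$$
This is again below its local cost, a contradiction.

(iii) If $v_{2P}$ is local, then so is $v_{2P-1}$, by the calculation for even $t$ in (ii). Thus relay $2P-1$ offloads, and the cost is $\kappa$. Otherwise the load of $r_{2P}$ is at least $Z$. ∎

**Lemma 3.** *If lock $j$ is active for $k$, then the visitor with handle $a_j$ is local. The active stages of each slice form an initial segment of its stages. At most one main slice has an active stage.*

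*Proof.* The first claim holds because $\eta W_j$ exceeds the visitor's local cost. For the second, we check that a stage cannot be active if its predecessor is not.

- Without lock $j-1$ on $a_{j-1}$, lock $j$ would pay at most $\eta(G+7\eta)<W_j^2$ there.
- Without lock $M$ on $a_M$, offloading costs the key at most $\eta(G+7\eta)+2\eta(U+4\eta)<\eta W_M$.
- If the key offloads, $s_k$ costs the selector at least $U(U+2\eta)$, which exceeds its local cost.
- Without the selector on $s_k$, offloading costs the gate at most $3\eta(2G+7\eta)+4\eta^2<\eta U$. This allows for both the ejector and a lock of depth $\ell-1$ on $a_0$.
- If the gate offloads, then the gate, the ballast and Lemma 2(iii) make offloading through $a_0$ cost the ejector at least $V(V+4\eta)+\kappa$. This exceeds its local cost.

Finally, if the first locks of two depths both offloaded, each would pay at least $2Q^2$, which exceeds its local cost. ∎

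So if $k$ has an active stage, the stages of all other slices are inactive. The loads on the handles of $k$ can then be read off from the base value $6\eta$ and Lemma 1.

**Lemma 4.** *No slice of an alarmed depth has an active stage.*

*Proof.* Suppose that such a slice has one. We show that the WD of its last active stage has a strictly better decision.

- Lock 1 pays at least $Q^2+W_1(W_1+5\eta+\varepsilon)$ and prefers local computing.
- Lock $j\ge2$ pays at least $W_j(W_j+5\eta+\varepsilon)$. On $a_{j-1}$ it would pay at most $\eta(W_{j-1}+5\eta+4\varepsilon)$, which is less by (1) and $W_j>8\eta$.
- The key can offload for at most $\eta(W_M+5\eta+4\varepsilon)+6\eta^2$.
- The selector pays at least $U(U+\eta)+40\varepsilon U$ and prefers local computing.
- The gate can offload for at most $3\eta(6\eta+4\varepsilon)+\eta(U+\eta)$.

It remains to consider the ejector. If the owner offloads, the ejector pays at least $V(V+3\eta+3\varepsilon)+\kappa$. If the owner is local, then Lemma 2(ii) applies, because all locks are active. The ejector then pays at least
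$$V(V+2\eta+3\varepsilon)+mJ=V(V+3\eta+3\varepsilon)+m .$$
In both cases it prefers local computing. ∎

**Proposition 1.** *In every equilibrium, every main slice is used by all of its $X$ visitors.*

*Proof.* We prove the following for $\ell=K,\dots,1$: each slice of depth $\ell$ is used by all its visitors and, if $\ell\ge2$, its owner is not at home and $\ell$ is quiet.

Assume this for all greater depths. Then no visitor of a slice $k$ of depth $\ell$ is at home, so each either uses $k$ or is local. By Lemma 3, no deeper slice has an active stage. Hence a visitor of $k$ without an active lock on its handle pays at most $7\eta^2<m_\ell/10$ there. Comparing with the local costs gives:

(a) a weak visitor without an active lock is local only if $\lambda_k\ge X-\frac12$;

(b) a strong visitor is local only if $\lambda_k\ge X+\frac12$;

(c) a weak visitor uses $k$ only if $\lambda_k\le X$.

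For $\ell=1$ there are no owners, fillers or locks, and the claim follows from (a) and (b). Let $\ell\ge2$.

*Depth $\ell$ is quiet.* Otherwise no lock of this depth is active, by Lemma 4. Then (a) and (b) give $\lambda_k\ge X-\frac12$ throughout depth $\ell$, while deeper slices have $\lambda_k\ge X$. So $\ell$ is not alarmed, a contradiction.

By Lemma 2(i), all $v_t$ are local. If the owner of $k$ is not at home, then $\lambda_k\ge X-\frac12$ forces all visitors to use $k$.

If the owner is at home, then no weak visitor uses $k$. Otherwise (c) would give $\lambda_k\le X$, all strong visitors would use $k$ by (b), and so $\lambda_k\ge X+\frac12$. Since $\ell$ is quiet, it follows that $\lambda_k=X-\frac12$.

*No owner is at home.* Suppose that the owner of some slice of depth $\ell$ is at home. Then all controllers of smaller depth are alarmed, so no slice of any other depth has an active stage. The signals add nothing to the handles $a_1,\dots,a_M$ of slices of depth $\ell$, and at most $\varepsilon$ to $a_0$.

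If lock 1 were local, it could use the handle $a_1$ of that slice for $Q^2+W_1(W_1+5\eta)$, which is below its local cost. So lock 1 is active for some slice $k$ of depth $\ell$. A visitor of $k$ is then local. Hence the owner of $k$ is at home, and all weak visitors of $k$ are local.

If $k$ had an inactive stage, the WD of the first one would have a strictly better decision:

- Lock $j\ge2$ pays $\eta(W_{j-1}+5\eta)$, and would pay only $W_j(W_j+5\eta)$ on $a_j$.
- The key pays $\eta(W_M+5\eta)+2\eta(3\eta+20\varepsilon)$ and prefers local computing.
- The selector is local and can offload for $U(U+\eta+20\varepsilon)+o(\varepsilon)$.
- The gate pays at least $18\eta^2+\eta(U+\eta+20\varepsilon)$ and prefers local computing.
- The ejector is local and can offload for at most $V(V+3\eta+\varepsilon)+\kappa$.

Thus the ejector is on $a_0$, and the owner pays at least
$$m_\ell(M-\tfrac12)(X-\tfrac12)+\eta V=m_\ell\Theta=m_{\ell-1}(X+2).$$
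This exceeds its local cost, a contradiction. ∎

### D. The Cost Ratio

*Proof of Theorem 1.* Let $\gamma=X(X+2)/\Theta$. The multipliers of the slices of depth $\ell$ sum to $n\gamma^{\ell-1}$. By Proposition 1, every equilibrium costs at least $nX^2\sum_{\ell=1}^K\gamma^{\ell-1}$.

Define $\mathbf d^\circ$ as follows. Every owner is at home, and the visitors of depth $K$ use their slice. Each lock $j\ge2$ uses $a_{j-1}$. All other WDs take any permitted offloading decision.

The WDs that exist once per depth, including the chains, have number and weights bounded independently of $n$. For small $\varepsilon$ all loads are bounded independently of $n$ as well. These WDs and the APs $g$ therefore contribute $o(n)$ to the cost. Apart from this contribution, each handle, private resource and slice $s_k$ costs $O(\eta^2)$. Hence
$$\frac{C(\mathbf d^\circ)}n\le M^2\sum_{\ell=2}^{K-1}\gamma^{\ell-1}+(X+M)^2\gamma^{K-1}+O_{K,M}(\eta^2)+o(1)$$
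as $n\to\infty$. The last two terms can be made arbitrarily small by choosing $\eta$ and then $n$.

As $M\to\infty$, we have $X/M\to\xi$ and $\gamma\to\xi^2/(\xi+\frac12)=1$. Our lower bound on the ratio therefore approaches
$$\frac{K\xi^2}{K-2+(\xi+1)^2},$$
which tends to $\rho^*$ as $K\to\infty$. ∎

## V. Efficiency of Potential Minimizers

Let $\mathbf d$ minimize $\Psi$ and let $\hat{\mathbf d}$ be arbitrary. We absorb $\sqrt{m_r}$ into the weights, so that all multipliers are 1. We call the APs and the computing resources the two *sides*.

### A. Random Joint Deviations

We split the change from $\mathbf d$ to $\hat{\mathbf d}$ into *moves* of three kinds.

- A WD that offloads in both vectors has one *switch* for each side on which its resource changes. A switch has one source and one target.
- A WD that offloads only in $\hat{\mathbf d}$ has an *entry*, with one target on each side.
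- A WD that offloads only in $\mathbf d$ has an *exit*, with one source on each side.

Applying any set of moves to $\mathbf d$ gives a decision vector, so it cannot decrease $\Psi$. Let $T^{\rm in}$ and $T^{\rm out}$ be the sums of $T_i$ over the entries and the exits.

For a resource $r$ we use the following notation, omitting the index $r$. Its loads in $\mathbf d$ and $\hat{\mathbf d}$ are $x$ and $y$. The incoming moves have weights $b_1\ge b_2\ge\cdots$ with sum $b$, and $b_1=b=0$ if there are none. The outgoing moves have weights $w_t$, which sum to $u$ over the switches and to $z$ over the exits. Thus $y-x=b-u-z$, $b\le y$ and $z\le x$.

Consider a random partition of the moves into blocks, and write $t\sim t'$ if two moves share a block. Apply each block separately to $\mathbf d$, sum the changes in $\Psi$, and take expectations. This gives
$$0\le T^{\rm out}-T^{\rm in}+\sum_r\Big(x(y-x)+\sum_jb_j^2+\Pi_r\Big).\tag{2}$$
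Here $\Pi_r$ is the sum, over unordered pairs of distinct moves at $r$, of $\Pr(t\sim t')$ times the product of their signed weights. Incoming moves count as positive and outgoing moves as negative.

**Lemma 5.** *There is a random partition such that every resource satisfies*
$$\sum_jb_j^2+\Pi_r\le\frac{y^2}2+\frac12\Big(y-x+\frac z2\Big)_+^2+\frac{z^2}8 .$$

*Proof.* Call the first incoming move of $r$, of weight $b_1$, its *head*. Form a directed graph on the switches and entries by joining every switch to the head of its source, if there is one.

Out-degrees are at most one. Each component is therefore either a tree directed towards a root, or contains exactly one cycle. Adjacent switches lie on the same side, so a component involves both sides only if it is a tree rooted at an entry. At most one switch leaving a given resource lies on a cycle.

Independently across moves, we *attach* each move $t$ leaving $r$ to the head of $r$ with a probability $p_t$. Switches on cycles have $p_t=1$. An exit has $p_t\le\frac12$ at each of its two sources and is attached at no more than one of them. The blocks are the connected components formed by the attachments.

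At $r$, let $\alpha=\min\{b_1,\,u+z/2\}$ and choose the probabilities so that $\sum_tp_tw_t=\alpha$. This is possible unless a switch on a cycle leaves $r$ with weight greater than $\alpha$. In that *exceptional case* we set all other probabilities at $r$ to zero.

Fix $r$ and let $\pi$ be its head. For an exit $t$ leaving $r$, let $e_t$ be the probability that $t$ is attached at its other source and $t\sim\pi$. Put $e_t=0$ for switches, and also when $r$ has no head. For distinct outgoing moves $t,t'$ and an incoming move $j\ne\pi$, we claim that
$$\Pr(t\sim\pi)\ge p_t+e_t,\qquad \Pr(t\sim j)\ge p_t\Pr(j\sim\pi),\tag{3}$$
$$\Pr(t\sim t')\le p_tp_{t'}+p_te_{t'}+p_{t'}e_t+\tfrac14\,\mathbf 1[t,t'\text{ are exits}].\tag{4}$$
The first inequality in (3) is immediate. The second holds because conditioning on $t$ being attached to $\pi$ cannot make $j\sim\pi$ less likely. For (4) there are three cases.

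1. *Both moves are attached at $r$.* This has probability $p_tp_{t'}$.

2. *Only one, say $t$, is attached at $r$.* Then $t\sim t'$ requires $t'\sim\pi$. This is impossible for a switch $t'$, because its omitted edge is a bridge. For an exit $t'$ it is the event defining $e_{t'}$. That event can occur only if the heads of the two sources of $t'$ lie in one tree rooted at an entry. It depends only on the choice for $t'$ and on the directed paths from the two heads to the root. The attachment of $t$ lies on neither path, so this case contributes $p_te_{t'}$.

3. *Neither is attached at $r$.* If $t$ is a switch, the other members of its block are attached switches on the side of $r$ and exits attached on that side. So $t'$ is not among them. If both are exits, both must be attached at their other sources, which has probability at most $\frac14$.

Let $e=\sum_te_tw_t$ and $\beta=\sum_{j\ge2}b_j\Pr(j\sim\pi)\le b-b_1$. The contributions to $\Pi_r$ are at most

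- $b_1\beta+\frac12\big((b-b_1)^2-\sum_{j\ge2}b_j^2\big)$ from pairs of incoming moves;
- $-b_1(\alpha+e)-\alpha\beta$ from mixed pairs, by (3);
- $\frac12\alpha^2+\alpha e+z^2/8$ from pairs of outgoing moves, by (4).

These bounds also hold in the exceptional case. There $e=0$, only one $p_t$ is nonzero, and $\sum_tp_tw_t>\alpha$. Adding them and using $\alpha\le b_1$ gives
$$\sum_jb_j^2+\Pi_r\le\frac12\sum_jb_j^2+\frac12(b-\alpha)^2+\frac{z^2}8 .$$
If $\alpha=b_1$, then $\sum_jb_j^2+(b-\alpha)^2\le b_1b+(b-b_1)^2\le b^2\le y^2$. Otherwise $b-\alpha=y-x+z/2\ge0$ and $\sum_jb_j^2\le y^2$. The lemma follows in both cases. ∎

### B. Bounding the System Cost

*Proof of Theorem 2.* Since $\mathbf d$ is an equilibrium, no offloading WD pays more than its local cost. Hence $T^{\rm out}\ge\sum_rzx$. For $1\le\mu\le\rho$ we also have
$$C(\mathbf d)-\rho\,C(\hat{\mathbf d})\le\sum_r(x^2-\rho y^2)+T^{\rm in}-\rho T^{\rm out}.$$
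Adding $\mu$ times (2) and applying Lemma 5 bounds the right-hand side by $\sum_rf(x,y,z)$, where
$$f=f_0+\frac\mu2\Big(y-x+\frac z2\Big)_+^2+\frac\mu8z^2-(\rho-\mu)zx,$$
$$f_0=-(\mu-1)x^2+\mu xy-\Big(\rho-\frac\mu2\Big)y^2 .$$
The function $f$ is convex in $z\in[0,x]$, so it suffices to show $f\le0$ at the two endpoints.

At $z=0$ we have $f=f_0$ if $y\le x$, and $f=(1-\frac\mu2)x^2-(\rho-\mu)y^2$ otherwise. Thus $f\le0$ if
$$\mu^2\le4(\mu-1)\big(\rho-\tfrac\mu2\big)\quad\text{and}\quad0\le1-\tfrac\mu2\le\rho-\mu.\tag{5}$$
These conditions hold for $\rho=\rho^*$ and $\mu=1+1/\sqrt3$, the first with equality. If there are no exits, then $z=0$ at every resource, which proves the second claim.

At $z=x$ we have $f=f_0-(\rho-\frac{9\mu}8)x^2$ if $y\le x/2$. Otherwise
$$f=-\big(\rho-1-\tfrac\mu4\big)x^2+\tfrac\mu2xy-(\rho-\mu)y^2 .$$
Thus $f\le0$ if, in addition to (5),
$$\rho\ge\tfrac{9\mu}8\quad\text{and}\quad\mu^2\le16\big(\rho-1-\tfrac\mu4\big)(\rho-\mu).\tag{6}$$
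Take $\rho=1.867$ and $\mu=1.552$. Then $\mu^2=2.408704$, while the two upper bounds on $\mu^2$ equal $2.408928$ and $2.41416$. The other conditions read $0\le0.224\le0.315$ and $1.867\ge1.746$. This proves the first claim. ∎

### C. Discussion and Practical Implications

By Theorem 1, no choice of initial vector, update order or restarts can give COS a worst-case ratio below 1 + √3/2. By Theorem 2, a suitable initial vector always gives ratio at most 1.867. We do not claim that such a vector can be found in polynomial time.

The lower bound needs very many APs and slices and a wide range of weights, so better bounds may hold for small systems. It also places no limit on algorithms whose output need not be an equilibrium.

## VI. Related Work

The model and the 2.62 guarantee are due to [1], and the potential for resource-dependent weights comes from [6]. The same constant is the price of anarchy of affine weighted congestion games [7].

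The price of stability and its analysis through potential minimizers were developed in [2]. For unweighted affine congestion games it equals 1 + 1/√3 [4], [5]. Closest to our results is Bilò's upper bound of 2 for weighted affine games [3]. In the present game that bound follows from $\Psi\le C\le2\Psi$. Christodoulou et al. [8] proved lower bounds for weighted games that grow exponentially with the degree of the latencies. Potential minimizers have also been studied for the makespan on identical machines [9], [10]. Our lower bound uses resource-dependent weights and our upper bound uses the structure of the offloading decisions, so neither settles the case of general weighted affine games.

Several ingredients have earlier sources. Trees in which each player chooses between a resource and its parent appear in lower bounds for selfish load balancing [5]. Encoding logic by widely separated weights is standard in local search reductions [11]. The partitions into single players and into one block give the two inequalities used in [3]. What we add is the random partition of Lemma 5 and the shared controllers, which eliminate all good equilibria without the dominance arguments of [4], [8].

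## VII. Conclusion

Under the optimal resource allocation policies, the price of stability of the slice selection game is at least 1 + √3/2 and at most 1.867. Against assignments that offload every task it is exactly 1 + √3/2. We have not closed the remaining gap of less than 0.001, which comes from WDs that offload in the equilibrium but compute locally in the optimum.
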